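# An Empirical Likelihood Approach to Comparing Large U-Statistic Based Matrices When log q = o(n)

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhou, Han, Zhang and Liu compare two $q\times q$ matrices of bounded U-statistic parameters through the largest Jackknife-studentized difference. They prove a Gumbel limit when $\log q=O(n^{1/3-\epsilon})$. We replace each squared studentized difference by an empirical likelihood ratio. The two maxima are asymptotically equivalent when $\log q=o(n^{1/3})$, and beyond this range the original test can lose its level. The new maximum keeps the same Gumbel limit whenever $\log q=o(n)$, and this range is optimal. The only dependence assumption is a condition of Berman type on correlations, weaker than the original assumptions. Under arbitrary dependence the test still has asymptotic size at most $\alpha$ in the whole range. We apply the result to Kendall's tau matrices under Gaussian and $t$ copulas.

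## 1. Introduction

Let $\boldsymbol X_1,\dots,\boldsymbol X_{n_1}$ and $\boldsymbol Y_1,\dots,\boldsymbol Y_{n_2}$ be independent samples from two distributions on $\mathbb R^d$, and put $n=\max(n_1,n_2)$. Each distribution determines a symmetric $q\times q$ matrix whose entries are expectations of bounded U-statistic kernels. The Kendall's tau and Spearman's rho matrices are examples. The problem is to test

$$\mathbf H_0:\mathbf U_1=\mathbf U_2\qquad\text{against}\qquad \mathbf H_1:\mathbf U_1\ne\mathbf U_2 .$$

The two distributions may differ under $\mathbf H_0$, so permutation tests need not be exact.

Zhou et al. (2019) use the maximum $M_n$ of the squared Jackknife-studentized differences. Their main result, Theorem 2.2, states that under $\mathbf H_0$

$$\mathbb P(M_n-4\log q+\log\log q\le x)\to \mathcal G(x):=\exp\big(-e^{-x/2}/\sqrt{8\pi}\big).\tag{1.1}$$

It requires $\log q=O(n^{1/3-\epsilon})$, a sparse common matrix, and uniformly small correlations between the linear parts of almost all the U-statistics.

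Later work has weakened the moment and dependence assumptions considerably. For maxima of studentized one-sample and two-sample U-statistics, Wu, Yang, Zhou and Guo (2026) obtain Gaussian approximations at thresholds $o(n^{1/6})$. At the critical value this corresponds to $\log q=o(n^{1/3})$. For bounded sums, Chernozhukov et al. (2026) reach the same range with arbitrary covariance. The range becomes $\log q=o(n^{1/2})$ for sums whose third moments cancel and whose correlations stay away from one (arXiv:2612.39623). Bootstrap calibration of individual $t$-statistics also reaches $o(n^{1/2})$ (Fan, Hall and Yao, 2007). These restrictions arise because further cumulants enter the tail probabilities as $\log q$ grows.

This paper makes three contributions.

1. We prove (1.1) for all $\log q=o(n)$, with $M_n$ replaced by a maximum $L_n$ of empirical likelihood ratios. Dependence is restricted only through correlations. No condition is placed on mixed moments of higher order, although such moments govern the joint tails of ordinary sums in this range.
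2. Under arbitrary dependence we prove that $\mathcal G$ is an asymptotic lower bound for the distribution function of the normalized $L_n$. The test therefore keeps its level for $\log q=o(n)$ with no sparsity or correlation assumption.
3. We show that the change of statistic is necessary and that the new range is optimal. The limit for $M_n$ holds when $\log q=o(n^{1/3})$ and can fail at order $n^{1/3}$. The limit for $L_n$ can fail at order $n$.

### 1.1. Further Related Work

Sup-norm tests for two covariance matrices go back to Cai, Liu and Xia (2013). Chang, Shao and Zhou (2016) treat moderate deviations of one studentized two-sample U-statistic. Gaussian or bootstrap approximations for many U-statistics appear in Chen (2018), Imai and Koike (2025), and Wu, Guo and Zhou (2026). Within their smaller ranges of $q$, bootstrap tests can be exact under strong dependence, where our test may be conservative. Jirak and Peer (2027) give corrections of every order for maxima of self-normalized sums in polynomial dimension.

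Several ingredients below are classical.

- Empirical likelihood is due to Owen (1988). Wood, Do and Broom (1996) apply it to U-statistics.
- Its dual form can be treated as a true likelihood ratio, which helps explain its accuracy in the tails. This idea is due to Mykland (1995, 1999).
- Our dependence condition is modelled on that of Berman (1964) for Gaussian sequences. Our lower bound is an asymptotic, non-Gaussian version of the inequality of Šidák (1967).
- The local limit estimate follows the method of Stone (1965).
- Deriving Poisson structure from a final independent perturbation is an idea found in Liggett (1978) and Biskup and Louidor (2016).

### 1.2. Notation

Distributions and kernels may depend on $n$, and limits are taken as $n,q\to\infty$. Since the results hold along arbitrary sequences, they are uniform over any class on which the assumptions hold uniformly. The positive constants $c,C$ may change from line to line, and depend neither on $n$ nor on the matrix entry. We write $\|\cdot\|_1$ and $\|\cdot\|_2$ for the usual vector norms and $\|\cdot\|_{\max}$ for the largest absolute entry of a matrix.

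### 1.3. Organization

Section 2 defines the test and states the results. Section 3 treats Kendall's tau, and Section 4 discusses limitations. Appendix A proves the main theorem, Appendix B the other theorems, and Appendix C the lemmas.

## 2. An Empirical Likelihood Procedure for U-Statistic Based Matrices

Let $S=\{(i,j):1\le i\le j\le q\}$, with the diagonal removed if it is known, as for correlation matrices. Then $p:=|S|\sim q^2/2$. For $a\in S$, let $\Phi_a$ be a symmetric Borel kernel of fixed order $m$. The kernels are bounded by a common constant.

Write the pooled observations as $\boldsymbol Z_k$, where $k\in I_1$ indexes the first sample and $k\in I_2$ the second. For $s=1,2$, let $P_s$ be the law of an observation from sample $s$, and set

$$u_{s,a}=\int\Phi_a\,dP_s^m,\qquad h_{s,a}(z)=\int\Phi_a(z,\cdot)\,dP_s^{m-1}-u_{s,a},\qquad \zeta_{s,a}=\int h_{s,a}^2\,dP_s .$$

Thus $\mathbf U_s=(u_{s,a})$. The variances and correlations of the linear parts of the entrywise differences are

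$$v_a=m^2\Big(\frac{\zeta_{1,a}}{n_1}+\frac{\zeta_{2,a}}{n_2}\Big),\qquad \rho_{ab}=\frac{m^2}{\sqrt{v_av_b}}\sum_{s=1}^2\frac1{n_s}\int h_{s,a}h_{s,b}\,dP_s .$$

### 2.1. The Testing Procedure

Let $\widehat u_{s,a}$ be the U-statistic with kernel $\Phi_a$ in sample $s$. For $k\in I_s$, let $\widehat g_{k,a}$ be the average of $\Phi_a$ over the $m$-subsets of that sample which contain $k$. The statistic of Zhou et al. (2019) is $M_n=\max_{a\in S}M_a$, where

$$M_a=\frac{(\widehat u_{1,a}-\widehat u_{2,a})^2}{\widehat\sigma^2_{1,a}+\widehat\sigma^2_{2,a}},\qquad \widehat\sigma_{s,a}^2=\frac{m^2(n_s-1)}{n_s(n_s-m)^2}\sum_{k\in I_s}(\widehat g_{k,a}-\widehat u_{s,a})^2 .$$

For positive weights $w_k$ that sum to one in each sample, put

$$u_{s,a}(w)=\sum_{k_1,\dots,k_m\in I_s}w_{k_1}\cdots w_{k_m}\Phi_a(\boldsymbol Z_{k_1},\dots,\boldsymbol Z_{k_m}).$$

With the convention $\inf\emptyset=\infty$, define

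$$\ell_a=\inf\Big\{-2\sum_{s=1}^2\sum_{k\in I_s}\log(n_sw_k):\ u_{1,a}(w)=u_{2,a}(w)\Big\},\qquad L_n=\max_{a\in S}\ell_a .$$

For $0<\alpha<1$, we reject $\mathbf H_0$ when

$$L_n>c_\alpha:=4\log q-\log\log q+\mathcal G^{-1}(1-\alpha).$$

This is the critical value of the original test.

### 2.2. Theoretical Results

We use two assumptions. The first concerns scaling and nondegeneracy.

> **(B1)** $n_1\asymp n_2$, $\log q=o(n)$, and $\zeta_{1,a}+\zeta_{2,a}\ge\zeta_0$ for all $a\in S$ and a constant $\zeta_0>0$.

The second concerns dependence.

> **(B2)** There are a constant $\epsilon>0$ and sets $A\subset S$ with $|A|/p\to1$ such that
> $$\frac1{p^2}\sum_{a,b\in A,\ a\ne b}\Big(p^{(2+\epsilon)|\rho_{ab}|/(1+|\rho_{ab}|)}-1\Big)\to0 .$$

**Remark 2.1.** Assumptions (A1)–(A3) of Zhou et al. (2019) imply (B1) and (B2). Their (A2) gives (B1). Their (A1) leaves $o(q^2)$ exceptional entries. On the remaining entries, (A3) gives $\max_{a\ne b}|\rho_{ab}|=O((\log q)^{-1-\alpha_0})$, so the summands in (B2) tend to zero uniformly.

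Assumption (B2) also permits polynomially many strong correlations. Fix $r_0<1$ and $\gamma<(1-r_0)/(1+r_0)$, and let $\delta_p=o(1/\log p)$. Suppose that $|\rho_{ab}|\le r_0$ for distinct $a,b\in A$, and that each $a\in A$ has at most $p^\gamma$ partners with $|\rho_{ab}|>\delta_p$. The expression in (B2) is then at most $o(1)+p^{\gamma-1+(2+\epsilon)r_0/(1+r_0)}$, which tends to zero for small $\epsilon$.

The main result is the following.

**Theorem 2.2.** Assume $\mathbf H_0$ and (B1), and let $x\in\mathbb R$.

(i) Under arbitrary dependence between the entries,
$$\liminf\ \mathbb P(L_n-4\log q+\log\log q\le x)\ge\mathcal G(x).$$

(ii) If (B2) also holds, then
$$\mathbb P(L_n-4\log q+\log\log q\le x)\to\mathcal G(x).$$

In particular, the asymptotic size is at most $\alpha$ under (B1), and equals $\alpha$ under (B1) and (B2).

*Outline of the proof.* The full argument is in Appendix A.

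**Step (i).** Up to an event of probability $o(1/p)$, an exceedance of $\ell_a$ is an exceedance of one of two products $\prod_k(1+t\xi_{ka})$. Here $t$ is deterministic, and the $\xi_{ka}$ are the normalized linear terms of the U-statistics.

**Step (ii).** Each product has mean one. The mixed moment of two products depends only on covariances, because $\mathbb E(1+\eta)(1+\eta')=1+\mathbb E\eta\eta'$ for centered $\eta,\eta'$. This gives sharp upper bounds for pairs of entries.

**Step (iii).** We hold back about $n/\log q$ observations. Given the others, only $O_{\mathbb P}(1)$ entries are likely to produce an exceedance. Since $n/\log q\to\infty$, the ordinary central limit theorem applies to the observations held back. This avoids estimating joint tails of three or more entries.

**Remark 2.3.** The constant $2$ in (B2) cannot be lowered. Suppose the entries form $p/2$ independent pairs of identical statistics. The condition then holds with $2-\epsilon$ in place of $2+\epsilon$, but Lemma A.4 gives the limit $\mathcal G^{1/2}$.

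The next theorem shows that Theorem 2.2 contains (1.1).

**Theorem 2.4.** Under $\mathbf H_0$ and (B1),
$$\max_{a\in S}|\ell_a-M_a|=O_{\mathbb P}\big((\log q)^{3/2}/\sqrt n\big).$$
Hence both parts of Theorem 2.2 hold for $M_n$ when $\log q=o(n^{1/3})$.

The power guarantee also extends to the full range. The corresponding result of Zhou et al. (2019) has the constant $4$ in place of $2+\delta$.

**Theorem 2.5.** Assume (B1). If $\max_a|u_{1,a}-u_{2,a}|/\sqrt{v_a}\ge(2+\delta)\sqrt{\log q}$ for a fixed $\delta>0$, then $\mathbb P(L_n>c_\alpha)\to1$.

To show that the ranges are sharp, we use *coordinate models*. In these, $m=1$, $d=p$, the coordinates are independent with values in $[-1,1]$, and $\Phi_a(z)=z_a$ on $[-1,1]^p$. When the means are zero, such models satisfy (B2), as well as (A1) and (A3) of Zhou et al. (2019).

**Theorem 2.6.**

(i) Let $n_1=2n_2$ and $\log q=o(n)$, and let all coordinates in both samples be centered Bernoulli$(1/3)$ variables. If $\liminf n^{-1/3}\log q>0$, then $\liminf\mathbb P(M_n>c_\alpha)>\alpha$. If $n^{-1/3}\log q\to\infty$, then $\mathbb P(M_n>c_\alpha)\to1$.

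(ii) Let $n_1=n_2$ and $\log q\ge c_0n$ for a fixed $c_0>0$. There is a null coordinate model, with all $\zeta_{s,a}$ equal to a positive constant, in which $\mathbb P(L_n=\infty)\to1$. Moreover, every level-$\alpha$ test has power at most $\alpha+o(1)$ against some coordinate model with $\|\mathbf U_1-\mathbf U_2\|_{\max}=\min(\sqrt{c_0},1/2)$.

### 2.3. Comparing Rows or Columns

The proof uses the matrix structure only to count the entries, so it also covers a single row or column.

**Theorem 2.7.** Let $S$ instead consist of the $p\in\{q-1,q\}$ unknown entries of one row, and suppose that $u_{1,a}=u_{2,a}$ on $S$. Under (B1),
$$\liminf\ \mathbb P\Big(\max_{a\in S}\ell_a-2\log q+\log\log q\le x\Big)\ge\exp(-e^{-x/2}/\sqrt\pi).$$
If (B2) also holds for this $S$, the probability converges to the right-hand side.

## 3. Application to Large Kendall's tau Matrices

Take $q=d$, $S=\{(i,j):i<j\}$ and $\Phi_{ij}(z,z')=\operatorname{sign}(z_i-z_i')\operatorname{sign}(z_j-z_j')$. Theorem 2.2(i) controls the size in the fully nonparametric model. We now give a copula model in which the size is asymptotically exact.

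Suppose that, after strictly increasing transformations of its coordinates, an observation from sample $s$ has the law of $\varrho_s\boldsymbol G_s$. Here $\boldsymbol G_s\sim N(0,\boldsymbol\Sigma_s)$ has unit variances, and $\varrho_s>0$ is an independent scalar whose law does not depend on $n$. This includes Gaussian and $t$ copulas. Kendall's tau equals $(2/\pi)\arcsin\sigma_{s,ij}$, so $\mathbf H_0$ means $\boldsymbol\Sigma_1=\boldsymbol\Sigma_2=(\sigma_{ij})$. The laws of $\varrho_1$ and $\varrho_2$ may differ.

> **(B3)** There are $r_0<1$, $\delta_q=o(1/\log q)$ and sets $\mathcal V\subset\{1,\dots,q\}$ with $|\mathcal V|/q\to1$ such that $|\sigma_{ij}|\le r_0$ for distinct $i,j\in\mathcal V$, and
> $$\max_{i\in\mathcal V}\big|\{j\in\mathcal V:|\sigma_{ij}|>\delta_q\}\big|=q^{o(1)}.$$

**Theorem 3.1.** In this model, $\mathbf H_0$, (B1) and (B3) imply (B2). Hence $L_n$ has the Gumbel limit of Theorem 2.2(ii).

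Assumption (B3) follows from (A1) and (A4) of Zhou et al. (2019). Their Theorem 3.6 is restricted to the Gaussian copula and also requires an eigenvalue bound on $4\times4$ principal submatrices.

## 4. Summary and Discussion

Empirical likelihood extends the extreme-value test from $\log q=O(n^{1/3-\epsilon})$ to the optimal range $\log q=o(n)$. The critical value is unchanged, and the dependence assumptions are weaker.

The kernels must be bounded, as in the original theorem. When (B2) fails, we prove only an upper bound on the size, and we do not address exact calibration under arbitrary dependence. For $m\ge2$, the optimization defining $\ell_a$ need not be convex; Wood, Do and Broom (1996) discuss its computation. The results here are asymptotic, and we report no numerical experiments.

## Appendix A. Proof of the Main Theorem

Put $\pi_y=e^{-y}/\sqrt{4\pi y}$. Let $y=y_n$ satisfy $2p\pi_y\to\mu\in(0,\infty)$, so that $y\sim\log p=o(n)$. We prove that

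$$\liminf\mathbb P(L_n\le2y)\ge e^{-\mu},\quad\text{with convergence to }e^{-\mu}\text{ under (B2)}.\tag{A.1}$$

Theorem 2.2 follows by taking $2y=x+4\log q-\log\log q$, for which $\mu=e^{-x/2}/\sqrt{8\pi}$. Theorem 2.7 follows by taking $2y=x+2\log q-\log\log q$, for which $\mu=e^{-x/2}/\sqrt\pi$.

We will use the following local limit estimates.

**Lemma A.1.** Let $D$ be a deterministic vector plus a sum of independent random vectors, each of norm at most $\varepsilon_n\to0$. Let $F\ge0$ be a fixed bounded, piecewise continuous function on $\mathbb R$.

(a) Suppose $D$ is real with variance $\sigma^2$. Then $\mathbb P(D\in I)\le C(|I|+\varepsilon_n)/\sigma$ for every interval $I$. If $\sigma\to\infty$, $\mathbb ED=O(1)$ and $F(u)\le Ce^{-|u|}$, then $\sqrt{2\pi}\,\sigma\,\mathbb EF(D)\to\int F$.

(b) Suppose $D=(D_1,D_2)$ has covariance matrix $\sigma^2\big[\begin{pmatrix}1&\rho\\ \rho&1\end{pmatrix}+o(1)\big]$, where $\sigma\to\infty$ and $|\rho|\le1/2$. If $F$ has compact support, then, whatever the mean of $D$,
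$$2\pi\sigma^2\sqrt{1-\rho^2}\ \mathbb E[F(D_1)F(D_2)]\le\Big(\int F\Big)^2+o(1).$$

### Step (i). Reduction to likelihood ratios

Fix an entry $a$ and suppress its index. All estimates are uniform in $a$. For $k\in I_s$, set

$$\xi_k=(-1)^{s-1}\frac{m\,h_s(\boldsymbol Z_k)}{n_s\sqrt v},\qquad T=\sum_k\xi_k,\qquad\Delta=\frac{u_1-u_2}{\sqrt v}.$$

By (B1), $v\asymp1/n$. We have $\mathbb E\xi_k=0$, $\sum_k\mathbb E\xi_k^2=1$ and $|\xi_k|\le C/\sqrt n$.

Let $t$ be deterministic with $\lambda:=|t|/\sqrt n\to0$. Define

$$\Lambda=\Lambda(t)=\sum_k\log(1+t\xi_k),\qquad d\mathbb P_t=e^{\Lambda}\,d\mathbb P,\qquad\omega_k^0=\frac1{1+t\xi_k}.$$

For large $n$, $\omega_k^0\in[1/2,2]$ and $\mathbb P_t$ is a probability measure. Under $\mathbb P_t$, the observations are independent and have a common law $Q_s$ in sample $s$. Taylor expansion gives

$$\mathbb E_t\Lambda=\tfrac12t^2(1+O(\lambda)),\qquad\operatorname{Var}_t\Lambda=t^2(1+O(\lambda)).\tag{A.2}$$

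Rescale the weights as $\omega_k=n_sw_k$, and put

$$\Theta(\omega)=\frac1{\sqrt v}\sum_{s=1}^2\frac{(-1)^{s-1}}{n_s^m}\sum_{k_1,\dots,k_m\in I_s}\omega_{k_1}\cdots\omega_{k_m}\big\{\Phi(\boldsymbol Z_{k_1},\dots,\boldsymbol Z_{k_m})-u_s\big\},$$

$$R(\omega)=\Theta(\omega)-\sum_k\xi_k\omega_k .$$

Call $\omega$ *feasible* if its entries are positive, $\sum_{k\in I_s}\omega_k=n_s$ for $s=1,2$, and $\Theta(\omega)+\Delta=0$. With $\varphi(x)=x-1-\log x$, we then have

$$\ell/2=\inf\Big\{\sum_k\varphi(\omega_k):\ \omega\text{ feasible}\Big\}.$$

To collect the error terms, let

$$W_s=\sum_{k\in I_s}\xi_k\omega_k^0,\qquad W=W_1+W_2,\qquad J=\sum_k\xi_k^2\omega_k^0,\qquad r_k=\frac{\partial R}{\partial\omega_k}(\omega^0).$$

Define $V$ by $\Lambda-\mathbb E_t\Lambda=t(W+\lambda V)$, with $V=0$ when $t=0$. Finally, set

$$\Xi=1+W_1^2+W_2^2+V^2+n(J-1)^2+\sqrt n\,|R(\omega^0)|+n\sum_kr_k^2 .$$

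The next lemma controls $\Xi$, even when $\Lambda$ is confined to a short interval. The one after it is deterministic.

**Lemma A.2.** For large $n$, $\mathbb E_te^{c\Xi}\le C$ and $\mathbb P(\Xi>u)\le Ce^{Ct^2-cu}$ for all $u>0$. If $|t|\ge1$, then also
$$\sup_z\mathbb E_t\big[e^{c\Xi}\,\mathbb 1\{z\le\Lambda\le z+1\}\big]\le C/|t| .$$

**Lemma A.3.** For large $n$ the following hold.

(a) $\ell/2\ge\Lambda+t\Delta-C\lambda\Xi$.

(b) If $\Delta=0$ and $\varepsilon:=\lambda+\sqrt{\Xi/n}\le c$, then
$$\ell/2\le\Lambda+\tfrac12(1+C\varepsilon)\big(|W|+C\varepsilon\sqrt\Xi\big)^2+C\lambda\Xi .$$

By (A.2) and continuity, there are $t^\pm=\pm\sqrt{2y}\,(1+o(1))$ with $\mathbb E_{t^\pm}\Lambda(t^\pm)=y$. Write $\Lambda^\pm=\Lambda(t^\pm)$.

**Lemma A.4.** Assume $\mathbf H_0$. For any $y\to\infty$ with $y=o(n)$,
$$\mathbb P(\Lambda^\pm>y)\sim\pi_y,\qquad\mathbb P\big(\{\ell>2y,\ \pm T\ge0\}\,\triangle\,\{\Lambda^\pm>y\}\big)=o(\pi_y).$$

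Take $A=S$ for the lower bound in (A.1), and take $A$ from (B2) for the limit. For $\beta=(a,\pm)\in A\times\{+,-\}$, write $t_\beta=t_a^\pm$ and $\Lambda_\beta=\Lambda_a^\pm$. Since $p\pi_y=O(1)$ and $|S\setminus A|=o(p)$, Lemma A.4 and a union bound give

$$\mathbb P(L_n\le2y)=\mathbb P(\Lambda_\beta\le y\text{ for all }\beta)+o(1).\tag{A.3}$$

### Step (ii). Estimates for one and two entries

In Steps (ii) and (iii), put $\lambda=\sqrt{y/n}$. For $\beta=(a,\pm)$ and $\gamma=(b,\pm)$, let

$$\eta_{k\beta}=t_\beta\xi_{ka},\qquad\rho_{\beta\gamma}=\operatorname{sign}(t_\beta t_\gamma)\rho_{ab}.$$

Then $|\eta_{k\beta}|\le C\lambda$ and $\sum_k\mathbb E\eta_{k\beta}\eta_{k\gamma}=|t_\beta t_\gamma|\rho_{\beta\gamma}$.

Fix $K>0$. Constants and $o(1)$ terms may depend on $K$, which is sent to infinity only at the end. Call the last $\lfloor n_sK/(2y)\rfloor$ observations of sample $s$ *late*, and the others *early*. Split $\Lambda_\beta=\Lambda_\beta'+\Lambda_\beta''$ into its early and late parts. The observations within each sample are identically distributed, so, uniformly in $\beta,\gamma$,

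$$\sum_{k\text{ late}}\mathbb E\eta_{k\beta}\eta_{k\gamma}=K\rho_{\beta\gamma}+o(1),\qquad\sum_{k\text{ early}}\mathbb E\eta_{k\beta}\eta_{k\gamma}=(2+o(1))\,y\rho_{\beta\gamma}+o(1).\tag{A.4}$$

Expanding the logarithms gives

$$\mathbb E\Lambda_\beta''=-K/2+o(1),\qquad\operatorname{Cov}(\Lambda_\beta'',\Lambda_\gamma'')=K\rho_{\beta\gamma}+o(1).\tag{A.5}$$

Put $D_\beta=\Lambda_\beta'-y$. Let $f\ge0$ be bounded and piecewise continuous with compact support, and suppose $\langle f\rangle:=\int f(u)e^{-u}du>0$. Under $\mathbb P_{t_\beta}$, the variable $D_\beta$ has mean $-K/2+o(1)$ and variance $2y(1+o(1))$. Lemma A.1(a) therefore yields

$$\mathbb Ef(D_\beta)=e^{-y}\,\mathbb E_{t_\beta}\big[f(D_\beta)e^{-D_\beta}\big]=(1+o(1))\,\pi_y\langle f\rangle .\tag{A.6}$$

**Lemma A.5.** Fix such an $f$ and $\epsilon>0$. Uniformly over $\beta\ne\gamma$, with $\rho=\rho_{\beta\gamma}$:

(a) $\mathbb E[f(D_\beta)f(D_\gamma)]\le(1+o(1))\,\pi_y^2\langle f\rangle^2\,p^{(2+\epsilon)|\rho|/(1+|\rho|)}$;

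(b) if $\rho\le0$, then $\mathbb E[f(D_\beta)f(D_\gamma)]\le p^{-2-2|\rho|+o(1)}$.

### Step (iii). Conditioning on the early observations

Let $G\sim N(-K/2,K)$ and define

$$\mathcal J=[-3K/4,-K/4],\qquad g(u)=\mathbb P(u+G>0)\,\mathbb 1\{u\in\mathcal J\},\qquad\delta_K=\sup g,\qquad\kappa_K=\langle g\rangle .$$

As $K\to\infty$, $\delta_K=\mathbb P(G>K/4)\to0$. The substitution $u=z-G$ gives

$$\kappa_K=\mathbb E\Big[e^G\int_0^\infty e^{-z}\,\mathbb 1\{z-G\in\mathcal J\}\,dz\Big]=\mathbb P(E-G'\in\mathcal J)\to1,$$

where $E$ is standard exponential and $G'\sim N(K/2,K)$ is independent of $E$.

*Restriction to a tight set of indices.* Let $\mathcal C=\{\beta:D_\beta\in\mathcal J\}$. This set depends only on the early observations, and $\mathbb E|\mathcal C|=O(1)$ by (A.6). By (A.5) and the central limit theorem, the distribution function of $\Lambda_\beta''$ converges uniformly to that of $G$. Thus (A.6) gives

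$$\mathbb P(\Lambda_\beta>y,\ \beta\in\mathcal C)=\pi_y(\kappa_K+o(1)).$$

Since $\mathbb P(\Lambda_\beta>y)\sim\pi_y$, the expected number of exceedances outside $\mathcal C$ tends to $\mu(1-\kappa_K)$. Put $\mathcal P_n=\mathbb P(\Lambda_\beta\le y\text{ for all }\beta\in\mathcal C)$. By (A.3),

$$\limsup\big|\mathbb P(L_n\le2y)-\mathcal P_n\big|\le\mu(1-\kappa_K).\tag{A.7}$$

*Correlations within $\mathcal C$.* Fix $\delta>0$ and apply Lemma A.5 with $f=\mathbb 1_{\mathcal J}$. By part (b), the expected number of pairs in $\mathcal C$ with $\rho_{\beta\gamma}<-\delta$ is at most $p^{-2\delta+o(1)}$.

Under (B2), the expected number of distinct pairs with $\rho_{\beta\gamma}>\delta$ also tends to zero. Such pairs come from distinct entries $a,b$, and $w_{ab}:=p^{(2+\epsilon)|\rho_{ab}|/(1+|\rho_{ab}|)}\ge2$ for large $n$. Part (a) then bounds their expected number by $Cp^{-2}\sum_{a\ne b\in A}(w_{ab}-1)$.

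A diagonal argument gives $\delta_n'\to0$ with the following property. With probability tending to one, all distinct $\beta,\gamma\in\mathcal C$ satisfy $\rho_{\beta\gamma}\ge-\delta_n'$, and under (B2) they satisfy $|\rho_{\beta\gamma}|\le\delta_n'$.

*The late observations.* Fix an integer $N$. Consider deterministic indices $\beta_1,\dots,\beta_N$ with pairwise correlations at least $-\delta_n'$, and points $u_1,\dots,u_N\in\mathcal J$, all allowed to depend on $n$. We claim that

$$\mathbb P(u_i+\Lambda_{\beta_i}''\le0\text{ for all }i)\ge\prod_{i=1}^N(1-g(u_i))-o(1).\tag{A.8}$$

It suffices to check this along subsequences on which the points and correlations converge. The summands are $O(\lambda)=o(1)$, so (A.5) and the multivariate Lindeberg theorem apply. The limit of $(\Lambda''_{\beta_i})_{i\le N}$ is Gaussian, with $N(-K/2,K)$ marginals and nonnegative correlations. By Slepian's (1962) inequality, the joint distribution function of such a vector is at least the product of its marginal distribution functions. This proves (A.8). If all the correlations are at most $\delta_n'$ in absolute value, the limit has independent coordinates, and (A.8) is an equality up to $o(1)$.

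Since the sequences were arbitrary, these conclusions are uniform in the indices and points. Condition on the early observations and use the tightness of $|\mathcal C|$. This gives

$$\mathcal P_n\ge\mathbb E\prod_\beta\big(1-g(D_\beta)\big)-o(1),\tag{A.9}$$

with equality up to $o(1)$ under (B2).

*Conclusion.* Let $\Upsilon=\sum_\beta g(D_\beta)$. By (A.6), $\mathbb E\Upsilon\to\mu\kappa_K$. Also,

$$e^{-\Upsilon/(1-\delta_K)}\le\prod_\beta\big(1-g(D_\beta)\big)\le e^{-\Upsilon}.$$

Jensen's inequality and (A.9) give $\liminf\mathcal P_n\ge\exp\{-\mu\kappa_K/(1-\delta_K)\}$. Combine this with (A.7) and let $K\to\infty$ to obtain the lower bound in (A.1).

Now assume (B2) and expand $\mathbb E\Upsilon^2$. The diagonal terms contribute at most $\delta_K\mathbb E\Upsilon$. The two signs of a single entry have $\rho_{\beta\gamma}=-1$, so by Lemma A.5(b) those pairs contribute $o(1)$. By Lemma A.5(a), the remaining pairs contribute at most

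$$(1+o(1))\,4\pi_y^2\kappa_K^2\sum_{a\ne b\in A}w_{ab}\to\mu^2\kappa_K^2 .$$

Hence $\limsup\operatorname{Var}\Upsilon\le\mu\delta_K$, and

$$\limsup\mathcal P_n\le\limsup\mathbb Ee^{-\Upsilon}\le e^{-\mu\kappa_K}+\sqrt{\mu\delta_K}.$$

Using (A.7) and letting $K\to\infty$ completes the proof of (A.1). ∎

## Appendix B. Proofs of the Other Theorems

We record three elementary facts, which are also used in Appendix C. For $x>0$ and $|\eta|\le1/2$,

$$\varphi(x)\ge\frac{(x-1)^2}{2\max(x,1)},\qquad\eta(x-1)\le\varphi(x)+\frac{\eta^2}2+|\eta|^3 .\tag{B.1}$$

The first bound follows from $\varphi(x)=\int_1^x(z-1)z^{-1}dz$. The second follows from $\sup_x\{\eta(x-1)-\varphi(x)\}=-\eta-\log(1-\eta)$.

On the set $\{\|\omega\|_1\le4n\}$, the first partial derivatives of $R$ are $O(n^{-1/2})$ and the second partial derivatives are $O(n^{-3/2})$. Thus $|r_k|\le C/\sqrt n$, and on this set

$$\Big|R(\omega)-R(\omega^0)-\sum_kr_k(\omega_k-\omega_k^0)\Big|\le Cn^{-3/2}\|\omega-\omega^0\|_1^2 .\tag{B.2}$$

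For feasible $\omega$, put $H=\sum_k\varphi(\omega_k/\omega_k^0)$. Since $\sum_k\max(\omega_k/\omega^0_k,1)\le6n$, the Cauchy–Schwarz inequality and (B.1) give

$$\|\omega-\omega^0\|_1^2\le CnH .\tag{B.3}$$

### B.1. Proof of Theorem 2.4

Take $t=0$, so that $\omega^0=\mathbf 1$, $\Lambda=0$, $W=T$ and $\varepsilon=\sqrt{\Xi/n}$. By Lemma A.2 and a union bound, $\max_a\Xi_a\le C\log q$ with probability tending to one. We work on this event, where $\varepsilon=o(1)$ uniformly. It suffices to show that both $\ell$ and $M$ equal $T^2+O(\varepsilon\Xi)$.

Lemma A.3(b) gives $\ell\le T^2+C\varepsilon\Xi$. For feasible $\omega$, (B.2) and (B.3) give

$$0=\Theta(\omega)=T+R(\mathbf 1)+\sum_k(\xi_k+r_k)(\omega_k-1)+O(H/\sqrt n).$$

Multiply by $T$ and apply (B.1) with $\eta=-T(\xi_k+r_k)=O(\varepsilon)$. Since $\|\xi+r\|_2=1+O(\varepsilon)$, we obtain

$$T^2\le(1+C\varepsilon)H+T^2/2+C\varepsilon\Xi .$$

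Taking the infimum over $\omega$ gives $\ell\ge T^2-C\varepsilon\Xi$.

A bounded U-statistic differs from the corresponding V-statistic by $O(1/n)$. Hence $(\widehat u_1-\widehat u_2)/\sqrt v=T+O(\Xi/\sqrt n)$. For the same reason, when $k\in I_s$,

$$(-1)^{s-1}\frac m{n_s\sqrt v}(\widehat g_k-u_s)=\xi_k+r_k+O(n^{-3/2}).$$

The average of $\widehat g_k$ over $I_s$ is $\widehat u_s$. After the displayed vector is centered within each sample, its Euclidean distance from $\xi$ is at most

$$\|r\|_2+\sum_s|W_s|/\sqrt{n_s}+O(1/n)=O(\varepsilon).$$

It follows that $(\widehat\sigma_1^2+\widehat\sigma_2^2)/v=1+O(\varepsilon)$, and so $M=T^2+O(\varepsilon\Xi)$. ∎

### B.2. Proof of Theorem 2.5

Choose an entry with $|\Delta|\ge(2+\delta)\sqrt{\log q}$, and let $t=2\operatorname{sign}(\Delta)\sqrt{\log q}$. Under $\mathbb P$, the variable $\Lambda$ has mean $-(2+o(1))\log q$ and variance $O(\log q)$. Lemma A.2 gives $\Xi=O_{\mathbb P}(\log q)$. By Lemma A.3(a),

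$$\ell\ge(4+4\delta-o_{\mathbb P}(1))\log q .$$

The result follows because $c_\alpha=(4+o(1))\log q$. ∎

### B.3. Proof of Theorem 2.6

(i) The mechanism is the known effect of skewness on two-sided $t$-tests; compare Wu, Guo and Zhou (2026, Remark 2.2). Put $2y=c_\alpha$, so that $1-e^{-\mu}=\alpha$. For one entry, let $f_1,f_2$ be the success frequencies in the two samples, and set

$$\delta=f_1-f_2,\qquad\bar f=(2f_1+f_2)/3,\qquad\bar v=\bar f(1-\bar f).$$

By Hoeffding's inequality, $\max_s|f_s-1/3|\le C\sqrt{y/n}$ outside an event of probability $o(1/p)$. When this bound holds, $\ell=2\sum_sn_s\,\mathrm{KL}(f_s\|\bar f)\le Cy$, where KL is the Bernoulli Kullback–Leibler divergence. Taylor expansion gives

$$\ell=\frac{n\delta^2}{3\bar v}\Big\{1+\frac{1-2\bar f}{9\bar v}\delta+O(\delta^2)\Big\},\qquad M=\frac{n\delta^2}{3\bar v}\Big\{1+\frac{1-2\bar f}{3\bar v}\delta+O(\delta^2+n^{-1})\Big\}.$$

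The signs of $T$ and $\delta$ agree. With $c_*=\sqrt{2/27}$, we therefore have

$$M=\ell+(c_*+o(1))\operatorname{sign}(T)\,\ell^{3/2}/\sqrt n+o(1).$$

Pass to a subsequence on which $c_*(2y)^{3/2}/(2\sqrt n)\to b\in(0,\infty]$. For large $n$, each of the following implies $M>2y$:

- $T\ge0$ and $\ell>2(y-b')$, for any fixed $0<b'<b$;
- $T\le0$ and $\ell>2(y+b'')$, for any fixed $b''>b$, if $b<\infty$.

These events are disjoint, since $T=0$ forces $\ell=0$. Lemma A.4 gives $\liminf p\,\mathbb P(M>2y)\ge\mu\cosh b$. The entries are independent, so

$$\liminf\mathbb P(M_n>c_\alpha)\ge1-e^{-\mu\cosh b}.$$

The right-hand side exceeds $\alpha$, and equals one when $b=\infty$.

(ii) Choose $\theta\in(0,1)$ with $(1-\theta)^2\ge e^{-c_0}$. Let each coordinate of $\boldsymbol X$ equal $\theta$ with probability $1-\theta$, and $\theta-1$ otherwise. Let $\boldsymbol Y$ have the law of $-\boldsymbol X$. All means are zero.

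For a given entry, with probability at least $e^{-c_0n}$, all observations in the first sample equal $\theta$ and all those in the second equal $-\theta$. No weights are then feasible. Since $pe^{-c_0n}\to\infty$, independence gives $\mathbb P(L_n=\infty)\to1$.

For the last assertion we use the standard mixture argument. Under the null, let all coordinates be Rademacher variables. Under the alternative, give one uniformly chosen $\{\pm1\}$-valued coordinate of $\boldsymbol X$ the mean $\delta=\min(\sqrt{c_0},1/2)$. The chi-squared divergence of this mixture from the null is

$$\frac{(1+\delta^2)^n-1}{p}\le\frac{e^{c_0n}}p\to0 .$$

The average power of a level-$\alpha$ test is therefore at most $\alpha+o(1)$. ∎

### B.4. Proof of Theorem 3.1

Call $i,j$ *linked* if $|\sigma_{ij}|>\delta_q$; in particular, each index is linked to itself. Let $A$ consist of the unlinked pairs in $\mathcal V$, so that $|A|/p\to1$. Fix one sample and suppress $s$. By rank invariance, we may take $\boldsymbol X=\varrho\boldsymbol G$.

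Write $g_a=h_a+u_a$. For $a=(i,j)$ and $b=(k,l)$ in $A$, and independent copies $\boldsymbol X',\boldsymbol X''$ of $\boldsymbol X$,

$$\mathbb E[g_a(\boldsymbol X)g_b(\boldsymbol X)]=\mathbb E\operatorname{sign}(N_1N_2N_3N_4),\tag{B.4}$$

where $N=(X_i-X_i',\,X_j-X_j',\,X_k-X_k'',\,X_l-X_l'')$. Given the three radial variables, $N$ is a nondegenerate centered Gaussian vector. Its correlations are at most the corresponding $|\sigma_{\cdot\cdot}|$ in absolute value.

*Case 1: one of $k,l$ is linked to neither $i$ nor $j$.* Say it is $k$. Then $N_3$ has conditional correlation at most $\delta_q$ in absolute value with each other coordinate. Replace $N_3$ by a conditionally independent copy. This makes the expectation in (B.4) zero.

The normal comparison lemma (Leadbetter, Lindgren and Rootzén, 1983, Theorem 4.2.1) bounds the change in each orthant probability by $(2\pi)^{-1}\sum|r|(1-r^2)^{-1/2}$, where the sum is over the correlations $r$ set to zero. Thus (B.4) is $O(\delta_q)$ in both samples. Since $u_au_b=O(\delta_q^2)$, (B1) gives $\rho_{ab}=O(\delta_q)$.

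*Case 2: all other $b\ne a$.* For each $a$ there are at most $q^{o(1)}$ such $b$. We claim that $|\operatorname{Corr}(g_a,g_b)|$ is uniformly bounded away from one for large $n$.

Suppose not. Take a sequence of pairs along which this quantity tends to one and the correlation matrix of $(G_i,G_j,G_k,G_l)$ converges. We may assume $k\notin\{i,j\}$. The limit is the Gram matrix of unit vectors $e_1,\dots,e_4\in\mathbb R^4$ with

$$e_1\perp e_2,\qquad e_3\perp e_4,\qquad|e_3\cdot e_1|\le r_0,\qquad|e_3\cdot e_2|\le r_0 .$$

By (B.4), applied also with $a=b$, the variances and covariance are continuous in this matrix. For a pair with zero latent correlation, $g_a$ is the function

$$\psi(x,x')=\mathbb E\big[(2\mathcal N(x/\varrho)-1)(2\mathcal N(x'/\varrho)-1)\big],$$

where $\mathcal N$ is the standard normal distribution function. The function $\psi$ is continuous and vanishes exactly when $xx'=0$.

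Let $\boldsymbol z$ be $\varrho$ times an independent standard Gaussian vector in $\mathbb R^4$. The two limiting variables have mean zero, equal positive variances and correlation $\pm1$. Hence, almost surely,

$$\psi(e_1\cdot\boldsymbol z,\,e_2\cdot\boldsymbol z)=\pm\psi(e_3\cdot\boldsymbol z,\,e_4\cdot\boldsymbol z).$$

The law of $\boldsymbol z$ has full support, so the identity holds on all of $\mathbb R^4$. Comparing zero sets gives $e_3^\perp\subset e_1^\perp\cup e_2^\perp$. This forces $e_3=\pm e_1$ or $e_3=\pm e_2$, a contradiction.

By Cauchy–Schwarz, $|\rho_{ab}|$ is at most the larger of the two within-sample absolute correlations. The two cases together verify the sufficient condition in Remark 2.1. ∎

## Appendix C. Proofs of the Lemmas

### C.1. Proof of Lemma A.1

(a) By the Berry–Esseen theorem, the distribution function of $D$ is within $C\varepsilon_n/\sigma$ of that of $N(\mathbb ED,\sigma^2)$. This gives the bound for intervals. Under the further assumptions, it also gives $\sqrt{2\pi}\sigma\,\mathbb P(D\in I)\to|I|$ for each fixed bounded interval $I$. Approximate $F$ from above and below by step functions on a compact set, and sum the interval bound over unit intervals outside that set.

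(b) Fix $\delta>0$. Choose a continuous, compactly supported $F_1\ge0$ with $F_1\ge F+\delta$ on the support of $F$ and $\int F_1\le\int F+C\delta$. Let $F_2$ be the convolution of $F_1$ with a Fejér kernel concentrated enough that $\sup|F_2-F_1|\le\delta$. Then $F_2\ge F$, $\int F_2=\int F_1$, and the Fourier transform of $F_2$ vanishes outside some interval $[-B,B]$. Fourier inversion gives

$$\mathbb E[F(D_1)F(D_2)]\le\frac{(\int F_2)^2}{(2\pi)^2}\int_{[-B,B]^2}\big|\mathbb Ee^{\mathrm i\vartheta\cdot D}\big|\,d\vartheta .$$

Let $U$ be one summand and $U'$ an independent copy. Uniformly on the square,

$$|\mathbb Ee^{\mathrm i\vartheta\cdot U}|^2=\mathbb E\cos\big(\vartheta\cdot(U-U')\big)\le1-(1-o(1))\operatorname{Var}(\vartheta\cdot U).$$

Thus $|\mathbb Ee^{\mathrm i\vartheta\cdot D}|\le\exp\{-\frac12(1-o(1))\operatorname{Var}(\vartheta\cdot D)\}$. The integral is at most $(1+o(1))\,2\pi/(\sigma^2\sqrt{1-\rho^2})$. Letting $\delta\to0$ finishes the proof. ∎

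### C.2. Proof of Lemma A.2

Call a nonnegative variable *tame* if it satisfies the two bounds on $\mathbb E_t$ claimed for $\Xi$. Bounded variables are tame, by (A.2) and Lemma A.1(a). By convexity of the exponential, sums of boundedly many tame variables are tame. So are arbitrary averages of tame variables with common constants.

*Multilinear terms.* Divide each sample into $m+1$ numbered blocks whose sizes differ by at most one. For $B\subset I_s$, put

$$\nu_B=n_s^{-1}\sum_{k\in B}(\delta_{\boldsymbol Z_k}-Q_s).$$

Let $f$ be a kernel of order $1\le j\le m$ with $|f|\le C$. For blocks $B_1,\dots,B_j$ of sample $s$, not necessarily distinct, put $\Pi=\int f\,d\nu_{B_1}\cdots d\nu_{B_j}$. We show that $n|\Pi|^{2/j}$ is tame. The moment bound we need is of a standard type (see Arcones and Giné, 1993), and has the following short proof.

Let $N=jl$ for a positive integer $l$. Expand $\mathbb E_t\Pi^{2l}$ as a sum over sequences of $2N$ observation indices. A term vanishes if some index occurs exactly once. Every other term is at most $C^Nn^{-2N}$ in absolute value and involves at most $N$ distinct indices.

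If $N\le n$, the number of such sequences is at most $\binom nNN^{2N}\le(enN)^N$. The last bound is trivially valid when $N>n$. Hence

$$\mathbb E_t\big(n|\Pi|^{2/j}\big)^N\le(CN)^N .$$

Lyapunov's inequality extends this to all integers $N\ge1$, and so $\mathbb E_t\exp(cn|\Pi|^{2/j})\le C$.

At least one block number is absent from $B_1,\dots,B_j$. The two blocks with that number, one from each sample, contribute to $\Lambda$ a sum with variance at least $ct^2$. Condition on all other observations. This fixes $\Pi$, and Lemma A.1(a) bounds the conditional probability of $\{z\le\Lambda\le z+1\}$ by $C/|t|$. Thus $n|\Pi|^{2/j}$ is tame.

Write $\nu_s=\nu_{I_s}$. The integral $\int f\,d\nu_s^j$ is bounded and is a sum of $(m+1)^j$ block terms. Consequently,

$$n\Big(\int f\,d\nu_s^j\Big)^2\ \ (j\ge1)\qquad\text{and}\qquad n\Big|\int f\,d\nu_s^j\Big|\ \ (j\ge2)\qquad\text{are tame.}\tag{C.1}$$

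This remains true when $f$ depends on one observation $\boldsymbol Z_k$. To see this, condition on $\boldsymbol Z_k$ and delete $k$ from its block, which changes the integral by $O(1/n)$.

*The components of $\Xi$.* Each of $W_s$, $V$ and $\sqrt n(J-1)$ is a $\mathbb P_t$-centered sum whose terms are $O(n^{-1/2})$. For $V$, the terms before centering are $\{\log(1+t\xi_k)-t\xi_k\omega_k^0\}/(t\lambda)$. Their squares are therefore tame, by (C.1) with $j=1$.

Write $\omega_k^0=\omega_s^0(\boldsymbol Z_k)$ for $k\in I_s$, and put

$$f_s(z_1,\dots,z_m)=\{\Phi(z_1,\dots,z_m)-u_s\}\prod_{i=1}^m\omega_s^0(z_i).$$

Since $\omega_s^0\,dQ_s=dP_s$, we have $\int f_s\,dQ_s^m=0$ and $\int f_s(z,\cdot)\,dQ_s^{m-1}=\omega_s^0(z)h_s(z)$. Expanding the empirical measure as $Q_s+\nu_s$ gives

$$R(\omega^0)=\frac1{\sqrt v}\sum_{s=1}^2(-1)^{s-1}\sum_{j=2}^m\binom mj\int f_s\,d\nu_s^j\,dQ_s^{m-j},$$

$$r_k=\frac{(-1)^{s-1}m}{n_s\sqrt v\,\omega_k^0}\sum_{j=1}^{m-1}\binom{m-1}j\int f_s(\boldsymbol Z_k,\cdot)\,d\nu_s^j\,dQ_s^{m-1-j},\qquad k\in I_s .$$

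By (C.1), $\sqrt n|R(\omega^0)|$ and each $n^2r_k^2$ are tame. Averaging over $k$ shows that $n\sum_kr_k^2$ is tame. Hence $\Xi$ is tame.

Finally, $\mathbb E_te^{-2\Lambda}=\prod_k\mathbb E(1+t\xi_k)^{-1}\le e^{2t^2}$. By Cauchy–Schwarz,

$$\mathbb P(\Xi>u)=\mathbb E_t\big[e^{-\Lambda}\mathbb 1\{\Xi>u\}\big]\le Ce^{t^2-cu}.\qquad∎$$

### C.3. Proof of Lemma A.3

We have $\varphi(\omega_k/\omega_k^0)=\varphi(\omega_k)+t\xi_k\omega_k-\log(1+t\xi_k)$. For feasible $\omega$, also $\sum_k\xi_k\omega_k=-\Delta-R(\omega)$. Therefore

$$\sum_k\varphi(\omega_k)=\Lambda+t\Delta+H+tR(\omega).\tag{C.2}$$

(a) Apply (B.1) with $x=\omega_k/\omega_k^0$ and $\eta=-2tr_k\omega_k^0=O(\lambda)$. Summing over $k$ gives

$$t\sum_kr_k(\omega_k-\omega_k^0)\ge-H/2-C\lambda^2\Xi .$$

Together with (B.2) and (B.3), this yields $tR(\omega)\ge-(\frac12+C\lambda)H-C\lambda\Xi$. For large $n$, the coefficient $\frac12+C\lambda$ is below one. Substitution in (C.2) proves (a). If no feasible point exists, (a) is trivial.

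(b) We construct a feasible point near $\omega^0$. For $|\theta|\le2\sqrt\Xi$ and $k\in I_s$, put

$$\omega_k(\theta)=\omega_k^0(1+\delta_k),\qquad\delta_k=z_s-\theta\xi_k,\qquad z_s=\frac{(t+\theta)W_s}{n_s-tW_s}.$$

Since $\sum_{k\in I_s}\omega_k^0=n_s-tW_s$, these weights sum to $n_s$ in sample $s$.

We have $|z_s|\le C\varepsilon\sqrt{\Xi/n}$ and $\sum_k\xi_k^2=1+O(\varepsilon)$. It follows that

$$\max_k|\delta_k|\le C\varepsilon,\qquad\|\delta\|_2\le|\theta|+C\varepsilon\sqrt\Xi\le C\sqrt\Xi .$$

In particular, the weights are positive for small $\varepsilon$, and $\|\omega(\theta)-\omega^0\|_1\le C\sqrt{n\Xi}$. By (B.2), $|R(\omega(\theta))|\le C\Xi/\sqrt n$. Hence

$$\Theta(\omega(\theta))=W-\theta J+\sum_sz_sW_s+R(\omega(\theta))=W-\theta+O(\varepsilon\sqrt\Xi).$$

As $|W|\le\sqrt{2\Xi}$, this continuous function of $\theta$ changes sign between $-2\sqrt\Xi$ and $2\sqrt\Xi$. At a zero, $\omega(\theta)$ is feasible and $\theta=W+O(\varepsilon\sqrt\Xi)$. For this point,

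$$H\le\tfrac12(1+C\varepsilon)\|\delta\|_2^2\le\tfrac12(1+C\varepsilon)\big(|W|+C\varepsilon\sqrt\Xi\big)^2,\qquad|tR(\omega(\theta))|\le C\lambda\Xi .$$

Now (C.2) proves (b). ∎

### C.4. Proof of Lemma A.4

Replacing $\Phi$ by $-\Phi$ exchanges the two signs, so take $t=t^+$. By (A.2) and Lemma A.1(a),

$$\mathbb P(\Lambda>y)=e^{-y}\,\mathbb E_t\big[e^{-(\Lambda-y)}\mathbb 1\{\Lambda>y\}\big]\sim\pi_y .$$

Since $\lambda n=t^2/\lambda$, Lemma A.2 gives $\mathbb P(\Xi>\lambda n)=o(\pi_y)$. On $\{\Xi\le\lambda n\}$ we have $\varepsilon\le2\sqrt\lambda$. For large $n$, on this event $J\le7/6$, and Lemma A.3 gives

$$\Lambda-C\lambda\Xi\le\ell/2\le\Lambda+\tfrac34W^2+C\lambda\Xi .\tag{C.3}$$

We claim that, on this event, the symmetric difference is contained in

$$\mathcal E=\{|\Lambda-y|\le C\lambda\Xi\}.$$

First suppose $\Lambda>y$. Then $T>0$, because $\Lambda\le tT$. A point of the symmetric difference must therefore have $\ell\le2y$, and the lower bound in (C.3) places it in $\mathcal E$.

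Now suppose $\ell>2y$, $T\ge0$ and $z:=y-\Lambda\ge0$. We have $W=T-tJ\ge-7t/6$ and $z=-t(W+\lambda V)$. Hence

$$W^2=-W(z/t+\lambda V)\le\tfrac76z+2\lambda\Xi .$$

The upper bound in (C.3) gives $z\le\frac34W^2+C\lambda\Xi\le\frac78z+C\lambda\Xi$. This proves the claim.

It remains to bound $\mathbb P(\mathcal E)=\mathbb E_t[e^{-\Lambda}\mathbb 1_{\mathcal E}]$. By Lemma A.1(a), the part where $|\Lambda-y|\le\sqrt\lambda$ contributes at most $Ce^{-y}\sqrt\lambda/t$.

For $i=0,1,\dots$, consider the part of $\mathcal E$ where $\max(i,\sqrt\lambda)\le|\Lambda-y|\le i+1$. There $\Xi\ge c\max(i,\sqrt\lambda)/\lambda$. By Lemma A.2, these parts contribute at most

$$\frac{Ce^{-y}}t\sum_{i\ge0}\exp\Big\{i+1-\frac{c\max(i,\sqrt\lambda)}\lambda\Big\}=o(e^{-y}/t).$$

Since $t\sim\sqrt{2y}$, we conclude that $\mathbb P(\mathcal E)=o(\pi_y)$. ∎

### C.5. Proof of Lemma A.5

We may assume $\epsilon<1$. For $0\le\theta\le1$ and $\eta,\eta'=O(\lambda)$,

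$$(1+\eta)^\theta(1+\eta')^\theta=1+\theta(\eta+\eta')+\tfrac12\theta(\theta-1)(\eta^2+\eta'^2)+\theta^2\eta\eta'+O(\lambda^3).$$

Take expectations, multiply over the early observations, and use (A.4) and $n\lambda^3=o(y)$. This gives

$$\mathbb Ee^{\theta(\Lambda_\beta'+\Lambda_\gamma')}\le\exp\big\{2y[\theta^2(1+\rho)-\theta]+o(y)\big\}.$$

Where $f(D_\beta)f(D_\gamma)\ne0$, we have $\Lambda_\beta'+\Lambda_\gamma'\ge2y-O(1)$. By Markov's inequality and $y\sim\log p$,

$$\mathbb E[f(D_\beta)f(D_\gamma)]\le p^{\,2[\theta^2(1+\rho)-2\theta]+o(1)}.$$

The choice $\theta=1$ proves (b). For $\rho\ge0$, the choice $\theta=1/(1+\rho)$ gives the bound $p^{-2+2\rho/(1+\rho)+o(1)}$. These two bounds imply (a) when $|\rho|>\epsilon/4$, because $\pi_y^2\asymp p^{-2}$ and $\epsilon|\rho|/(1+|\rho|)\ge\epsilon^2/8$.

Now let $|\rho|\le\epsilon/4$. Let $\widetilde{\mathbb P}$ have density $e^{\Lambda_\beta'+\Lambda_\gamma'}/\mathcal Z$ with respect to $\mathbb P$. By (A.4),

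$$\mathcal Z=\prod_{k\text{ early}}\big(1+\mathbb E\eta_{k\beta}\eta_{k\gamma}\big)\le(1+o(1))\,p^{(2+o(1))|\rho|}.$$

Under $\widetilde{\mathbb P}$, the observations are independent, and each has density $1+O(\lambda)$ relative to its original law. The variance and covariance of each pair of summands therefore differ from the corresponding second moments of $(\eta_{k\beta},\eta_{k\gamma})$ by $O(\lambda^3)$. Thus $(D_\beta,D_\gamma)$ satisfies the hypotheses of Lemma A.1(b) with $\sigma^2=2y$. With $F(u)=f(u)e^{-u}$, we obtain

$$\mathbb E[f(D_\beta)f(D_\gamma)]=\mathcal Ze^{-2y}\,\widetilde{\mathbb E}[F(D_\beta)F(D_\gamma)]\le(1+o(1))\,\frac{\pi_y^2\langle f\rangle^2\,p^{(2+o(1))|\rho|}}{\sqrt{1-\rho^2}}.$$

Finally, $(1-\rho^2)^{-1/2}\le e^{|\rho|}=p^{o(1)|\rho|}$ and $(2+\epsilon)/(1+\epsilon/4)>2$. This proves (a). ∎

## References

Arcones, M. A. and Giné, E. (1993). Limit theorems for U-processes. *Ann. Probab.* 21.

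Berman, S. M. (1964). Limit theorems for the maximum term in stationary sequences. *Ann. Math. Statist.* 35.

Biskup, M. and Louidor, O. (2016). Extreme local extrema of two-dimensional discrete Gaussian free field. *Comm. Math. Phys.* 345.

Cai, T., Liu, W. and Xia, Y. (2013). Two-sample covariance matrix testing and support recovery in high-dimensional and sparse settings. *J. Amer. Statist. Assoc.* 108.

Chang, J., Shao, Q.-M. and Zhou, W.-X. (2016). Cramér-type moderate deviations for Studentized two-sample U-statistics with applications. *Ann. Statist.* 44.

Chen, X. (2018). Gaussian and bootstrap approximations for high-dimensional U-statistics and their applications. *Ann. Statist.* 46.

Chernozhukov, V., Chetverikov, D., Kato, K. and Koike, Y. (2026). Sharp high-dimensional Gaussian approximations over rectangles without covariance restrictions. arXiv:2611.21474.

Fan, J., Hall, P. and Yao, Q. (2007). To how many simultaneous hypothesis tests can normal, Student's t or bootstrap calibration be applied? *J. Amer. Statist. Assoc.* 102.

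*High-dimensional Gaussian approximation over rectangles under a pairwise correlation gap* (2026). arXiv:2612.39623.

Imai, S. and Koike, Y. (2025). Gaussian approximation for high-dimensional U-statistics with size-dependent kernels. arXiv:2504.10866.

Jirak, M. and Peer, D. (2027). Edgeworth expansions for high-dimensional maxima: higher-order inference from pooled moments. arXiv:2612.50355.

Leadbetter, M. R., Lindgren, G. and Rootzén, H. (1983). *Extremes and Related Properties of Random Sequences and Processes.* Springer.

Liggett, T. M. (1978). Random invariant measures for Markov chains, and independent particle systems. *Z. Wahrsch. Verw. Gebiete* 45.

Mykland, P. A. (1995). Dual likelihood. *Ann. Statist.* 23.

Mykland, P. A. (1999). Bartlett identities and large deviations in likelihood theory. *Ann. Statist.* 27.

Owen, A. B. (1988). Empirical likelihood ratio confidence intervals for a single functional. *Biometrika* 75.

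Šidák, Z. (1967). Rectangular confidence regions for the means of multivariate normal distributions. *J. Amer. Statist. Assoc.* 62.

Slepian, D. (1962). The one-sided barrier problem for Gaussian noise. *Bell System Tech. J.* 41.

Stone, C. (1965). A local limit theorem for nonlattice multi-dimensional distribution functions. *Ann. Math. Statist.* 36.

Wood, A. T. A., Do, K.-A. and Broom, B. M. (1996). Sequential linearization of empirical likelihood constraints with application to U-statistics. *J. Comput. Graph. Statist.* 5.

Wu, W., Guo, X. and Zhou, W.-X. (2026). Cramér-type Gaussian and bootstrap approximations for maxima of self-normalized sums. arXiv:2612.20356.

Wu, W., Yang, B., Zhou, W.-X. and Guo, X. (2026). Cramér-type moderate deviations for high-dimensional U-statistics. arXiv:2612.09435.

Zhou, C., Han, F., Zhang, X.-S. and Liu, H. (2019). An extreme-value approach for testing the equality of large U-statistic based correlation matrices. *Bernoulli* 25. arXiv:1502.03211.
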